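# Global Convergence in Polynomially Many Steps for Contact-Implicit Trajectory Optimization with Independent Forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contact-implicit trajectory optimization (CITO) plans motions and contact forces together. Pan, Wang and Zhu proved that an SQP method for CITO converges globally without a constraint qualification. Under dry friction they obtain a Fritz–John certificate in which the objective multiplier may vanish and the contact forces are prescribed. They gave no iteration bound and conjectured an exponential dependence on the horizon. We prove a stronger theorem with a different algorithm. For objectives bounded below, the algorithm terminates at an approximately feasible, approximately M-stationary point of the original problem, with objective multiplier one, independent forces and unsmoothed friction. It needs no constraint qualification, no strictly feasible start, no full-rank mass matrix and no timestep refinement. For data of polynomial growth, its iteration count is polynomial in the horizon and the inverse tolerances. This bound holds on every mesh if the workspace is bounded, and on a mesh of polynomial size if the mass matrix has full rank. Two negative results show what cannot be improved. An exponentially small dynamics residual costs exponentially many queries, and in the limit of zero tolerance friction can force the objective multiplier of every normalized certificate to vanish.

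## 1. Introduction

A robot that walks or manipulates objects must decide when and where to make contact. CITO leaves this decision to a numerical optimizer by treating configurations, controls and contact forces as unknowns (Posa et al. 2014). The result is a mathematical program with complementarity constraints (MPCC). General MPCC solvers may stop at an infeasible point, and most of their stationarity guarantees assume a constraint qualification (CQ).

Pan et al. (2024) gave a convergence theorem that has neither drawback. They introduced constraint-rich dynamic systems (CRDS), replaced contact by a barrier, smoothed the friction, and refined the mesh until the resulting program was regular. Their paper closes with four open problems:

- bounding the number of iterations, which they expected to be exponential in the horizon;
- keeping the objective multiplier positive under nonsmooth friction;
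- dispensing with exact inner minimization over separating planes;
- certifying stationarity with respect to independent forces.

**Main Result:** We address all four problems with one algorithm. From any control guess, it returns an approximately feasible point that satisfies the approximate M-stationarity conditions of the full MPCC with objective multiplier one (Theorem 2). It does so in polynomially many steps (Theorem 3). Hence the exponential number of contact-mode sequences does not make approximate stationarity hard. Table 1 compares the guarantees.

| Method | Approximate feasibility | Certificate | Forces | Iteration bound |
|---|---|---|---|---|
| Pan et al. (2024), dry friction | proved | homogeneous Clarke–Fritz–John | prescribed | none |
| Li et al. (2026) | assumed in the limit | stationarity under a regularity condition | independent | none |
| Wang et al. (2026), general MPCC | not guaranteed | approximately stationary for the problem or for its infeasibility | independent | yes, for either outcome |
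| This paper | proved | unit-objective approximate M-stationarity | independent | polynomial in the horizon |

*Table 1. Convergence guarantees applicable to CITO.*

Our contributions are:

(a) a global convergence theorem with unit objective multiplier and independent forces, valid on the user's mesh and from a start in active contact;

(b) an iteration bound polynomial in the horizon, together with an exponential lower bound when the dynamics must hold almost exactly;

(c) an analysis of the limit of zero tolerance, including exact M-stationarity at nonredundant contacts and an example in which no smoothing can keep the normalized objective multiplier away from zero.

The main idea is to secure feasibility before optimizing, so that regularity of the constraint Jacobian is never needed. The first step is **Penalization**: we simulate forward with stiff one-sided springs, starting each implicit step at the previous configuration. The second is a **Hamiltonian Upper Bound** that does not depend on the spring stiffness, so the simulation can be made as nearly feasible as we wish. The third is **Monotone Descent** on a quadratic penalty, with the complementarity and friction laws imposed by projection.

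## 2. Related Work

### 2.1 Dynamic Systems and Contact Models

Implicit time-stepping with complementarity goes back to Moreau (1988) and Stewart and Trinkle (1996). Writing one step as the minimization of an incremental potential is also standard (Kane et al. 2000), including with lagged friction loads (Li et al. 2020). We take the CRDS model from Pan et al. (2024), whose polyhedral contact geometry uses the separating planes of Ye et al. (2026). Lemma 6(b) adapts the one-step energy estimate of Pan et al.

### 2.2 Trajectory Optimization and CITO

The closest work is Pan et al. (2024). Among recent solvers, IMPACT (Li et al. 2026) also keeps complementarity as a hard constraint on slack variables. Its guarantee applies to accumulation points that are assumed feasible and regular. Chen (2026) and Li and Chou (2026) develop interior-point and multiple-shooting solvers. Our contribution is theoretical, and we report no experiments.

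### 2.3 NLP Algorithms and Complexity

It is known that a penalty method started at a nearly feasible point reaches an approximate KKT point without a CQ (Grapiglia and Yuan 2021; Lin et al. 2022; Goyens and Grapiglia 2026). Wang et al. (2025, 2026) give complexity bounds for complementarity constraints, and Jia et al. (2023) use projected gradient steps on nonconvex sets inside an augmented Lagrangian. Our final descent phase is an instance of these ideas. What we add is a nearly feasible starting point for every CRDS, and control of the horizon dependence. Our certificate is the finite-tolerance form of asymptotic M-stationarity (Mehlitz 2020).

The lower bound uses the hidden-path idea of Vavasis (1993) and Bubeck and Mikulincer (2020). Theorem 7(b) follows the classical route from a regular lower-level problem to M-stationarity (Outrata 1999), using a sign property of monotone graphs (Poliquin and Rockafellar 1998).

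## 3. Problem Definition

Fix timesteps $\delta_1,\dots,\delta_N\in(0,1]$ with sum $H$. For configurations $\theta_i\in\mathbb R^n$ put $v_i=(\theta_i-\theta_{i-1})/\delta_i$. Controls $u_i$ lie in a compact convex set $\mathcal D$. We write the equality and inequality constraints together as $h(\theta)\in K$, where
$$K=\{0\}^{m_e}\times\mathbb R_+^{m_i},\qquad K^*=\mathbb R^{m_e}\times\mathbb R_+^{m_i},\qquad \Gamma=\{(a,\lambda)\in K\times K^*:\langle a,\lambda\rangle=0\}.$$
For a vector-valued map, $\nabla$ denotes the Jacobian.

**Definition 1 (CRDS).** A CRDS is the system
$$
\begin{aligned}
&M(v_i-v_{i-1})/\delta_i+\nabla U(\theta_i)+\nabla_\theta W(\theta_i,u_i)+q_i-\nabla h(\theta_i)^T\lambda_i=0,\\
&(h(\theta_i),\lambda_i)\in\Gamma,\qquad q_i\in\partial_v\mathfrak D(\theta_{i-1},v_i,\lambda_{i-1}),
\end{aligned}\tag{1}
$$
whose data satisfy the following conditions.

(a) $M\succeq0$, and $h$ and $W$ are $C^2$. There is $b$ such that $|\langle\nabla_\theta W(\theta,u),v\rangle|\le b\|v\|_M$ for all $\theta,v$ and all $u\in\mathcal D$. Gravity is included in $W$.

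(b) $U:\mathbb R^n\to[0,\infty]$ is continuous, and $C^2$ where it is finite.

(c) For all $x$ and all $\lambda\in K^*$, the function $\mathfrak D(x,\cdot,\lambda)$ is finite, convex, nonnegative and zero at $0$. There are $C^1$ maps $A,B$ and a closed set $\Sigma$ with
$$\partial_v\mathfrak D(x,v,\lambda)=\{B(x,v,\lambda,s):(\lambda,s)\in\Sigma,\ A(x,v,s)=0\}.\tag{2}$$

Every jointly continuous $\mathfrak D$ has a representation (2). Take $s=(\tilde x,\tilde v,q)$, $A=(x-\tilde x,v-\tilde v)$ and $B=q$, and define $\Sigma$ by $q\in\partial_v\mathfrak D(\tilde x,\tilde v,\lambda)$. Smooth damping needs no variable $s$.

The main case is the *Coulomb form*
$$\mathfrak D=\mathfrak D_0(x,v,\lambda)+\sum_j\eta_j\lambda_j\|C_j(x)v\|.$$
Here $j$ runs over the inequality constraints, $\eta_j\ge0$, $\mathfrak D_0$ is convex in $v$, and $\nabla_v\mathfrak D_0$ and $C_j$ are $C^1$. In this case $s=(w_j,\beta_j)_j$ lists the sliding velocities and friction forces, and
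$$A=(C_jv-w_j)_j,\qquad B=\nabla_v\mathfrak D_0+\sum_jC_j^T\beta_j,\qquad \Sigma:\ \beta_j\in\eta_j\lambda_j\,\partial\|w_j\|.$$

**Assumption 1.** The objective $O(\{\theta_i\},\{u_i\})$ is $C^1$ and bounded below. We normalize it so that $O\ge0$.

**Assumption 2.** The fixed startup data $\theta_0,v_0,\lambda_0$ satisfy $U(\theta_0)<\infty$ and $(h(\theta_0),\lambda_0)\in\Gamma$.

Assumption 2 allows active contact at time zero. The next assumption is used only for counting iterations.

**Assumption 3 (polynomial growth).** $U$ is finite, and there are $L_0$ and $k$ such that the following hold on every ball of radius $R\ge1$ about the origin.

(a) The maps $\nabla U,\nabla_\theta W,h,\nabla h,A,B$ and their first derivatives are bounded by $L_0R^k$ and are $L_0R^k$-Lipschitz.

(b) $O$ and $\nabla O$ are bounded by $L_0(NR)^k$ and are $L_0(NR)^k$-Lipschitz.

(c) For $(x,v,\lambda)$ in the ball, every $s$ admitted in (2) satisfies $\|s\|\le L_0R^k$.

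Collect all unknowns in $z=(\theta_i,u_i,a_i,\lambda_i,s_i)_{i=1}^N$, where $a_i$ is a slack for $h(\theta_i)$. Let $F_i$ be the left side of the force balance in (1) with $q_i=B(\theta_{i-1},v_i,\lambda_{i-1},s_i)$. Define
$$
\begin{aligned}
c(z)&=\big(\sqrt{nN}\,F_i,\ \ h(\theta_i)-a_i,\ \ A(\theta_{i-1},v_i,s_i)\big)_{i=1}^N,\\
Z&=\{z:\ u_i\in\mathcal D,\ (a_i,\lambda_i)\in\Gamma,\ (\lambda_{i-1},s_i)\in\Sigma\ \text{ for all } i\}.
\end{aligned}
$$
The factor $\sqrt{nN}$ makes $\|c\|$ dominate the $\ell_1$ force residual used by Pan et al. The CITO problem with independent forces is exactly
$$\min\ O(z)\quad\text{s.t.}\quad c(z)=0,\ z\in Z.\tag{3}$$
We write $\widehat{\mathcal N}_Z$ and $\mathcal N_Z$ for the regular and limiting normal cones (Rockafellar and Wets 1998).

**Definition 2.** A point $z\in Z$ is *$(\epsilon_f,\epsilon_s)$-M-stationary* if there are $\mu$ and $\zeta\in\widehat{\mathcal N}_Z(z)$ with
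$$\|c(z)\|\le\epsilon_f,\qquad\|\nabla O(z)+\nabla c(z)^T\mu+\zeta\|\le\epsilon_s.$$

The gradient is taken in all of $z$, including the normal and friction forces. Regular normals give the sign conditions of S-stationarity, but only those of M-stationarity survive in a limit, hence the name. Throughout, $\epsilon_f,\epsilon_s\in(0,1]$.

### 3.1 Statement of Main Result

We first recall the theorem that we improve.

> **Theorem 1 (prior work, Pan et al. 2024, Theorem 3, informal).** Suppose that $M\succ0$, that $\theta_0$ is strictly feasible, and that the damping has a normal-compatible smoothing. Then an SQP method with timestep refinement terminates at an approximately feasible point with an approximate homogeneous Clarke–Fritz–John certificate. The constraint forces are prescribed functions of the configuration, and the objective multiplier $\mu_0$ may vanish.

A homogeneous certificate can carry no information about the objective. Suppose that at one timestep two friction terms with the same constant matrix $C$ stick strictly, as for a block resting on two feet. For a vector $e$ with $C^Te\neq0$, their graphs have the normals $(0,C^Te,0)$ and $(0,-C^Te,0)$. These cancel. After scaling, they satisfy the dual conditions with all other multipliers zero, whatever $O$ is. Fixing $\mu_0=1$ excludes this.

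> **Theorem 2 (informal).** Under Assumptions 1 and 2, on any mesh and from any control guess, Algorithm 3 terminates at an $(\epsilon_f,\epsilon_s)$-M-stationary point of (3).

> **Theorem 3 (informal).** Under Assumption 3 as well, the number of iterations is polynomial in the horizon and the inverse tolerances. This holds on any mesh for a bounded workspace, and on a mesh of polynomial size when $M\succ0$.

### 3.2 Proof Architecture and Paper Outline

(a) **Stationarity needs only a nearly feasible start.** Descent on a large quadratic penalty cannot lose approximate feasibility (Section 6).

(b) **A nearly feasible start needs an energy bound that is independent of the stiffness.** Starting each implicit step at the previous configuration provides one (Section 4).

(c) **A polynomial count needs a polynomial energy bound.** Section 5 proves two such bounds.

Section 7 contains the negative results. All proofs are in the appendices.

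## 4. Penalization: A Nearly Feasible Rollout for Every CRDS

Both phases of our method call the following proximal gradient routine on a sum $\phi=f+g$. We call one pass through its loop a *trial*.

**Algorithm 1.** Descend$(f,g,z,\sigma)$. Set $t\leftarrow1$ and repeat:

1. Choose $z^+\in\arg\min_y\ g(y)+\langle\nabla f(z),y-z\rangle+\|y-z\|^2/(2t)$, and put $d=z^+-z$.
2. If $\|d\|\ge\sigma t/2$ and $\phi(z^+)\le\phi(z)-\|d\|^2/(4t)$, accept: $z\leftarrow z^+$.
3. Otherwise, if $\|d\|<\sigma t/2$, $\phi(z^+)\le\phi(z)+\sigma$ and $\|\nabla f(z^+)-\nabla f(z)\|\le\sigma/2$, return $z^+$.
4. Otherwise reject: $t\leftarrow t/2$.

**Lemma 4.** Let $f$ be continuous with values in $(-\infty,\infty]$, and $C^1$ where it is finite. Let $g\ge0$ be a finite convex function or the indicator of a closed set. Let $\sigma\in(0,1]$, let the starting point satisfy $\phi(z^0)-\inf\phi\le G<\infty$, and put $R=8G/\sigma+1$.

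(a) Descend returns a point $z^\star$ with $\phi(z^\star)\le\phi(z^0)+\sigma$ and $\|z^\star-z^0\|\le R$. Some regular subgradient $\xi$ of $g$ at $z^\star$ satisfies $\|\nabla f(z^\star)+\xi\|\le\sigma$.

(b) Let $L\ge1$. Suppose that on the ball of radius $R$ about $z^0$ the gradient $\nabla f$ exists, is bounded by $L$ and is $L$-Lipschitz. If $g$ is finite and convex, suppose that its subgradients there are bounded by $L$. Then there are at most $128LG/\sigma^2+\log_2(16L)$ trials.

The lemma needs no coercivity. This is why massless coordinates and unbounded sets of contact forces cause no difficulty.

For a stiffness $\kappa$, let $V(\theta)=\frac\kappa2\operatorname{dist}(h(\theta),K)^2$. With $v=(\theta-\theta_{i-1})/\delta_i$, define
$$f_i(\theta)=\tfrac12\|v-v_{i-1}\|_M^2+U(\theta)+V(\theta)+W(\theta,u_i),\qquad g_i(\theta)=\delta_i\mathfrak D(\theta_{i-1},v,\lambda_{i-1}).$$

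**Algorithm 2.** Rollout$(\{u_i\},\epsilon_f)$. Set $\epsilon_g=\epsilon_f/\sqrt{8N}$ and $\kappa\leftarrow1$. For $i=1,\dots,N$:

1. Set $\theta_i\leftarrow$ Descend$(f_i,g_i,\theta_{i-1},\epsilon_g/\sqrt{nN})$.
2. If $\operatorname{dist}(h(\theta_i),K)>\epsilon_g$, double $\kappa$ and restart from $i=1$.
3. Set $a_i=\Pi_K(h(\theta_i))$ and $\lambda_i=\kappa(a_i-h(\theta_i))$. Let $s_i$ represent, through (2), the subgradient $\xi$ of Lemma 4.

**Lemma 5.** Under Assumption 2, Rollout terminates on every mesh and returns $z^0\in Z$ with $\|c(z^0)\|\le\epsilon_f/2$. For every $\kappa$, the Hamiltonian
$$E_i=\tfrac12\|v_i\|_M^2+U(\theta_i)+V(\theta_i)$$
satisfies
$$E_i\le8E_{i-1}+4b^2+2.\tag{4}$$

## 5. Hamiltonian Upper Bound

Inequality (4) suffices for termination, but it allows exponential growth. The next lemma rules this out in two situations.

**Lemma 6.** Under Assumption 2, every step computed by Rollout satisfies $E_i\le\bar E$ in each of the following cases.

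(a) *Bounded workspace.* The set $\{\theta:\operatorname{dist}(h(\theta),K)\le1\}$ has diameter at most $R_0$ in the seminorm $\|\cdot\|_M$. Here
$$\bar E=2U(\theta_0)+2N\big((\nu+b)^2+1\big),\qquad\nu=\max\{\|v_0\|_M,R_0/\delta_{\min}\}.$$

(b) *Full rank.* $U$ is finite, $m=\lambda_{\min}(M)>0$, and
$$\delta_{\max}\sqrt N\le\frac{m\,\epsilon_f}{225\,H\,L_H\,\bar E^2}.\tag{5}$$
Here
$$\bar E=2E_0+4b^2+2+72(b+m^{-1/2})^2H^2,$$
and $L_H\ge1$ bounds the operator norms of $\nabla^2U$ and $\nabla^2h$ on the ball of radius $H\sqrt{18\bar E/m}$ about $\theta_0$.

In both cases, $\kappa\le4\bar E/\epsilon_g^2$ throughout.

A uniform mesh satisfies (5) once
$$N\ge\max\big\{H,\ \big(225H^2L_H\bar E^2/(m\epsilon_f)\big)^2\big\}.\tag{6}$$
The bound in (b) is quadratic in $H$, whereas the Hamiltonian bound of Pan et al. grows like $e^{6H/m}$.

## 6. Global Convergence

### 6.1 Convergence and Complexity

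**Algorithm 3.** Solve$(\{u_i\},\epsilon_f,\epsilon_s)$.

1. Set $z^0\leftarrow$ Rollout$(\{u_i\},\epsilon_f)$, $\Delta=O(z^0)+2$ and $\rho=4\Delta/\epsilon_f^2$.
2. Set $\tau=0$ if $U$ is finite everywhere, and $\tau=1/(1+\sum_iU(\theta_i^0))$ otherwise.
3. Set $z\leftarrow$ Descend$(P,\iota_Z,z^0,\epsilon_s/2)$, where $\iota_Z$ is the indicator of $Z$ and
$$P=O+\tfrac\rho2\|c\|^2+\tau\sum_iU(\theta_i).$$
4. If $\tau\|(\nabla U(\theta_i))_i\|\le\epsilon_s/2$, return $z$. Otherwise halve $\tau$ and go to line 3.

The term with $\tau$ only keeps the iterates inside the domain of $U$.

**Theorem 2.** Consider any CRDS under Assumptions 1 and 2, any mesh, and any controls in $\mathcal D$. Algorithm 3 terminates after finitely many trials at an $(\epsilon_f,\epsilon_s)$-M-stationary point $z$ of (3). The multiplier is $\mu=\rho\,c(z)$, and
$$\|\mu\|\le4\Delta/\epsilon_f,\qquad\|z-z^0\|\le24\Delta/\epsilon_s+1.$$
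If $O$ depends on the configurations only through $M\theta_i$, in particular if $M\succ0$, then $\Delta$ is bounded independently of both tolerances.

**Theorem 3.** Suppose in addition that Assumption 3 holds.

(a) If the workspace is bounded as in Lemma 6(a), then on every mesh the total number of trials is bounded by a polynomial in $N$, $1/\delta_{\min}$, $R_0$, $1/\epsilon_f$ and $1/\epsilon_s$.

(b) If $M\succ0$, take the uniform mesh with the least $N$ satisfying (6). Then $N$ and the total number of trials are bounded by a polynomial in $H$, $1/\epsilon_f$ and $1/\epsilon_s$.

The degrees depend only on $k$. In particular, line 3 takes $\mathcal O(\Lambda^2\Delta^2\epsilon_f^{-2}\epsilon_s^{-2})$ trials, where $\Lambda\ge1$ bounds $c,\nabla c,\nabla O$ and their Lipschitz constants on the ball of Theorem 2.

**Remark 1 (cost of a trial).** A rollout trial is a strongly convex problem for one timestep. A trial in line 3 projects onto $Z$, which is a product over timesteps. In Coulomb form it splits further, into one copy per contact of
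$$\mathcal C=\{(a,\lambda,w,\beta):\ 0\le a\perp\lambda\ge0,\ \beta\in\eta\lambda\,\partial\|w\|\}.$$
The separating and sticking parts of $\mathcal C$ are convex cones with explicit projections. To project $(\bar a,\bar\lambda,\bar w,\bar\beta)$ onto the sliding part, one maximizes
$$\langle\bar w,e\rangle_+^2+(\bar\lambda+\eta\langle\bar\beta,e\rangle)_+^2/(1+\eta^2)$$
over unit vectors $e$ in a plane containing $\bar w$ and $\bar\beta$. This reduces to a quartic equation. No mode sequences are enumerated.

**Remark 2 (no penetration).** If $\theta_0$ is strictly feasible and $\epsilon_f$ is below its smallest gap, we may subtract $\epsilon_f$ from every inequality constraint before running the algorithm. The output then satisfies the original inequalities exactly, and a normal force acts only where the gap is at most $2\epsilon_f$.

### 6.2 Stationarity in the Limit

**Theorem 7.** Let $U$ be finite and fix the mesh. Let $z^\ell\to\bar z$ be outputs of Algorithm 3 for tolerances tending to zero. Then $\bar z$ is feasible for (3), and the following hold.

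(a) Suppose that $c$ and $Z$ are definable in an o-minimal structure, for instance semialgebraic. The feasible set has a finite partition into $C^1$ manifolds, independent of $O$, such that $\bar z$ is a critical point of $O$ on the manifold containing it. If $O$ is also definable, it takes only finitely many values at such limits.

(b) Suppose that the damping has Coulomb form and that, at $\bar z$, each timestep $i$ satisfies two conditions.

- The gradients $\nabla h_j(\theta_i)$ of the active constraints and the rows of $C_j(\theta_{i-1})$ for the sticking contacts are together linearly independent. Here sticking means $h_j(\theta_{i-1})=0$ and $w_{ij}=0$.
- The matrix $Q_i=M/\delta_i^2+\nabla^2U+\nabla_\theta^2W+\nabla_v^2\mathfrak D_0/\delta_i-\sum_j\lambda_{ij}\nabla^2h_j$ is positive definite.

Then the multipliers $\mu^\ell$ are bounded, and $\bar z$ is exactly M-stationary: $0\in\nabla O(\bar z)+\nabla c(\bar z)^T\bar\mu+\mathcal N_Z(\bar z)$ for some $\bar\mu$.

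Part (a) needs no CQ. The conditions of (b) concern one timestep at a time. They allow underactuation, grazing contact and stick–slip transitions.

### 6.3 Articulated-Body Specialization

**Corollary 8.** Consider the articulated-body model of Pan et al., with its massless separating planes kept as ordinary coordinates, under Assumptions 1 and 2. Theorem 2 applies to it, and so does Theorem 7(a) when $\mathcal D$ is semialgebraic. If affine inequality constraints bound the body translations and $O$ satisfies Assumption 3(b), then Theorem 3(a) applies.

The planes are never eliminated, so the certificate does not rely on an exact inner minimization over them.

## 7. Lower Bounds: What Cannot Be Improved

The first result shows that $1/\epsilon_f$ in Theorem 3 cannot be replaced by $\log(1/\epsilon_f)$. In this regime the exponential dependence expected by Pan et al. does occur. In our instances it is caused by unstable dynamics, and no contact is ever active.

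**Theorem 9.** For every large $N$ there is a family of problems (3) with $n=1$, two controls and $N$ unit timesteps, with the following properties.

- Each has a bounded workspace and satisfies Assumptions 1–3, with constants independent of $N$.
- They differ only in the control force $\chi(u)$. A query at $u$ reveals the germ of $\chi$ at $u$.
- Every randomized algorithm that finds a $(2^{-N-3},\frac1{100})$-M-stationary point of each member with probability at least $\frac12$ needs $\Omega(2^{N/4})$ queries in the worst case.

The second result concerns the suggestion of Pan et al. that a better smoothing might keep $\mu_0$ uniformly positive. Consider a CRDS without constraints and with $\mathfrak D=\sum_j\mathfrak D_j(x,v)$. A *homogeneous $\epsilon$-certificate* consists of:

- a trajectory, with controls in $\mathcal D$ and forces $q_i^j$, whose force residuals $F_i$ are at most $\epsilon$;
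- Clarke normals $\zeta_i^j$ to the graph of $\partial_v\mathfrak D_j$ at points within $\epsilon$ of $(\theta_{i-1},v_i,q_i^j)$;
- normals $\zeta_i^u$ to $\mathcal D$ at points within $\epsilon$ of $u_i$;
- multipliers $\mu_0\ge0$ and $p_i$, with $\|(\mu_0,p,\zeta)\|=1$.

We require that the gradient in $(\theta,u,q)$ of
$$\mu_0O+\sum_i\langle p_i,F_i\rangle+\sum_{i,j}\langle\zeta_i^j,(\theta_{i-1},v_i,q_i^j)\rangle+\sum_i\langle\zeta_i^u,u_i\rangle$$
have norm at most $\epsilon$. For such systems, the certificate of Theorem 1 is of this kind.

**Theorem 10.** There is a CITO problem with $M=I$, $N=2$, no constraints and two dry-friction terms in which every sequence of homogeneous $\epsilon$-certificates with $\epsilon\to0$ has $\mu_0\to0$.

So for general CRDS no choice of smoothing gives a uniform bound. In this problem, unit-objective certificates exist at every positive tolerance by Theorem 2, but their multipliers must diverge.

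## 8. Conclusion and Future Work

Approximate M-stationarity of the full CITO problem can be reached with no CQ, and in polynomially many steps under polynomial growth. In general, neither a logarithmic dependence on $\epsilon_f$ nor a multiplier bound uniform in the tolerances is possible.

The comparison with Pan et al. has four qualifications.

(a) We assume that the objective is bounded below and that the damping has a representation (2).

(b) We count trials in exact arithmetic. Theorem 3 shows that the problem is not intrinsically exponential in the horizon, but it does not bound the iterations of their SQP method.

(c) Our Hamiltonian bounds concern the rollout. The final point obeys only the bounds of Theorem 2.

(d) For smooth damping, a fixed barrier and a refined mesh, they also keep forces and multipliers bounded as the force residual tends to zero. Our corresponding statement needs the conditions of Theorem 7(b).

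It remains open whether Theorem 3 extends to B-stationarity, and whether Theorem 10 can be realized within the articulated-body model.

## Appendix A. Proofs for Penalization

**Proof of Lemma 4.** An accepted trial lowers $\phi$ by at least
$$\|d\|^2/(4t)\ge\max\{\sigma\|d\|/8,\ \sigma^2t/16\}.\tag{7}$$
Hence the accepted steps have total length at most $8G/\sigma$.

Comparing $z^+$ with $y=z$ in line 1 gives
$$g(z^+)+\langle\nabla f(z),d\rangle+\|d\|^2/(2t)\le g(z).\tag{8}$$
It follows that $\|d\|\le2t(\|\nabla f(z)\|+\|\xi_0\|)$, where $\xi_0\in\partial g(z)$ in the convex case and $\xi_0=0$ for an indicator.

We claim that a trial is not rejected if $f$ is finite on $[z,z^+]$ and
$$\omega:=\max_{y\in[z,z^+]}\|\nabla f(y)-\nabla f(z)\|\le\max\{\sigma/8,\ \|d\|/(4t)\}.\tag{9}$$
Indeed, (8) gives $\phi(z^+)\le\phi(z)-\|d\|^2/(2t)+\omega\|d\|$. If $\|d\|\ge\sigma t/2$, then $\omega\le\|d\|/(4t)$ and line 2 accepts. Otherwise $\omega\le\sigma/8$ and $\|d\|\le\frac12$, so line 3 returns.

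(a) Suppose that the routine never returns. The accepted points form a finite or a Cauchy sequence, so their closure is compact. On this set $f\le\phi(z^0)$, because $g\ge0$ and $f$ is continuous. The set therefore has a compact neighborhood inside the open domain of $f$, and $\nabla f$ is uniformly continuous there.

Since $\|d\|=\mathcal O(t)$ uniformly, (9) holds for all $t$ below a fixed positive threshold. So there are finitely many rejections, and $t$ is bounded below. By (7) there are also finitely many acceptances, a contradiction.

At return, the optimality condition of line 1 shows that $\xi=-\nabla f(z)-d/t$ is a regular subgradient of $g$ at $z^+$. Line 3 then gives $\|\nabla f(z^+)+\xi\|\le\sigma$ and the bound on $\phi$. The last step has length below $1$, which gives the bound $R$.

(b) If $t\le1/(4L)$, then $\|d\|\le1$, the segment lies in the ball, and $\omega\le L\|d\|\le\|d\|/(4t)$. Hence $t\ge1/(8L)$ throughout, and there are at most $\log_2(8L)$ rejections. By (7) there are at most $128LG/\sigma^2$ acceptances. One further trial returns. ∎

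**Proof of Lemma 5.** Put $Y=U+V$, $Y_i=Y(\theta_i)$, $\phi_i=f_i+g_i$ and $r_i=\|v_{i-1}\|_M+b$. Since $g_i\ge0=g_i(\theta_{i-1})$ and $\delta_i\le1$, Definition 1(a) gives
$$\phi_i(\theta)-\phi_i(\theta_{i-1})\ge\tfrac12\|v\|_M^2-r_i\|v\|_M+Y(\theta)-Y_{i-1}.$$
So Lemma 4 applies with
$$G=Y_{i-1}+r_i^2/2\le2E_{i-1}+b^2.\tag{10}$$

Its output satisfies $\phi_i(\theta_i)\le\phi_i(\theta_{i-1})+1$. Applying $r_ix\le x^2/2+r_i^2/2$ and $r_ix\le x^2/4+r_i^2$ with $x=\|v_i\|_M$, we obtain
$$Y_i\le Y_{i-1}+r_i^2/2+1,\qquad E_i\le2(Y_{i-1}+r_i^2+1).\tag{11}$$
The second inequality implies (4).

Because $V(\theta_0)=0$, the value $E_0$ does not depend on $\kappa$. Hence $E_i\le E^\star:=8^N(E_0+b^2+1)$ for every $\kappa$. Since $\operatorname{dist}(h(\theta_i),K)^2\le2E_i/\kappa$, no restart occurs once $\kappa\ge2E^\star/\epsilon_g^2$.

The definitions give $(a_i,\lambda_i)\in\Gamma$ and $\nabla V(\theta_i)=-\nabla h(\theta_i)^T\lambda_i$. Also $\partial g_i(\theta_i)=\partial_v\mathfrak D(\theta_{i-1},v_i,\lambda_{i-1})$. Therefore $z^0\in Z$, the $A$-residuals vanish, and $F_i=\nabla f_i(\theta_i)+\xi$. We conclude that $\|c(z^0)\|^2\le2N\epsilon_g^2=\epsilon_f^2/4$. ∎

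## Appendix B. Proofs for Hamiltonian Upper Bound

**Proof of Lemma 6.** Let $\bar\kappa=4\bar E/\epsilon_g^2=32N\bar E/\epsilon_f^2$. It suffices to prove $E_i\le\bar E$ for $\kappa\le\bar\kappa$. No restart then occurs for $\kappa\in[\bar\kappa/2,\bar\kappa]$, so doubling never passes $\bar\kappa$.

(a) Step $i$ is computed only if all earlier steps passed the test in line 2. The earlier configurations therefore lie in the workspace, and $r_j\le\nu+b$ for $j\le i$. Sum the first inequality of (11) up to $i-1$ and insert the result into the second.

(b) Assume inductively that $E_j\le\bar E$ for $j<i$. By (4), $E_j\le9\bar E$ for $j\le i$. For these $j$ we have $\|v_j\|^2\le18\bar E/m$, so $\theta_j$ lies in the ball that defines $L_H$. Moreover,
$$\|\lambda_j\|=\sqrt{2\kappa V(\theta_j)}\le24\sqrt N\,\bar E/\epsilon_f\qquad(1\le j\le i).$$

The function $\frac\kappa2\operatorname{dist}(\cdot,K)^2$ is convex, with gradient $-\lambda_j$ at $h(\theta_j)$. Combining this with Taylor's formula for $h$ and $U$ gives
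$$Y_j-Y_{j-1}\le\delta_j\langle\nabla Y(\theta_j),v_j\rangle+\tfrac12L_H(1+\|\lambda_j\|)\,\delta_j^2\|v_j\|^2.$$
By (5), the last term is at most
$$225L_H\sqrt N\bar E^2\delta_j^2/(m\epsilon_f)\le\delta_j/H.$$

Now take the inner product of $F_j$ with $\delta_jv_j$. We have $\|F_j\|\le1$, $\langle q_j,v_j\rangle\ge0$, and
$$\langle M(v_j-v_{j-1}),v_j\rangle\ge\tfrac12\|v_j\|_M^2-\tfrac12\|v_{j-1}\|_M^2.$$
Hence
$$E_j-E_{j-1}\le\delta_j(b+m^{-1/2})\sqrt{18\bar E}+\delta_j/H.$$
Summing gives $E_i\le E_0+1+H(b+m^{-1/2})\sqrt{18\bar E}$. By the choice of $\bar E$, both $E_0+1$ and the last term are at most $\bar E/2$. ∎

## Appendix C. Proofs for Global Convergence

**Proof of Theorem 2.** When $\tau>0$, set $P=\infty$ outside the domain of $U$. Then $P$ is continuous, is $C^1$ where finite, and is nonnegative on $Z$. By Lemma 5,
$$P(z^0)\le O(z^0)+1+\rho\epsilon_f^2/8=\tfrac32\Delta-1.$$

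Apply Lemma 4(a) with $G=\frac32\Delta$. Every execution of line 3 returns a point $z\in Z$ with $\|z-z^0\|\le24\Delta/\epsilon_s+1$ and $P(z)\le\frac32\Delta$. Thus $\|c(z)\|^2\le3\Delta/\rho<\epsilon_f^2$. With $\mu=\rho c(z)$, some $\zeta\in\widehat{\mathcal N}_Z(z)$ satisfies
$$\Big\|\nabla O+\nabla c^T\mu+\tau\nabla\sum_iU(\theta_i)+\zeta\Big\|\le\epsilon_s/2.$$

The expression $F_i-\nabla U(\theta_i)$ is continuous on the whole space, so it is bounded on this ball. Since $\|F_i\|\le1$, the gradients $\nabla U(\theta_i)$ at the outputs are bounded independently of $\tau$. The test in line 4 therefore passes after finitely many halvings. At that point Definition 2 holds, and $\|\mu\|\le\rho\epsilon_f=4\Delta/\epsilon_f$.

Finally, $E_i\le E^\star$ bounds every $M\theta_i^0$ independently of the tolerances. This proves the last claim. ∎

**Proof of Theorem 3.** "Polynomial" refers to the parameters in the statement. In case (b), $\bar E=\mathcal O(1+H^2)$ and Assumption 3 makes $L_H$ polynomial. So $N$ and $1/\delta_{\min}=N/H$ are polynomial, where we take $H\ge1$ by the choice of time unit. In both cases Lemma 6 shows that $\bar E$ and $\kappa$ are polynomial. Rollout makes at most $N(1+\log_2\bar\kappa)$ calls to Descend.

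By (10), each call has polynomial $G$ and $1/\sigma$, and hence polynomial radius $R$. Every configuration in the balls of Lemma 4 lies within $NR$ of $\theta_0$, including its massless coordinates. The corresponding velocities are at most $R/\delta_{\min}$, and $\|\lambda_i\|\le\sqrt{2\kappa\bar E}$.

We have $\nabla V=\kappa\nabla h^T(h-\Pi_Kh)$, and $I-\Pi_K$ is nonexpansive. Assumption 3 therefore gives a polynomial $L$ in Lemma 4(b). So Rollout makes polynomially many trials.

By Assumption 3(b) and (c), $\|z^0\|$ and $\Delta$ are polynomial. Hence so are the radius in Theorem 2 and the constant $\Lambda$. Since $\tau=0$, line 3 runs once. On the ball, $\nabla P=\nabla O+\rho\nabla c^Tc$ is bounded by $L=\Lambda+2\rho\Lambda^2$ and is $L$-Lipschitz. Lemma 4(b) gives
$$\mathcal O(\rho\Lambda^2\Delta/\epsilon_s^2)=\mathcal O(\Lambda^2\Delta^2\epsilon_f^{-2}\epsilon_s^{-2})$$
trials. The argument composes a fixed number of polynomial bounds, so the degrees depend only on $k$. ∎

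**Proof of Theorem 7.** Feasibility follows because $c$ is continuous and $Z$ is closed.

(a) We use the following theorem of Loi (1997). The domain of a continuous definable function $f$ has a finite stratification into connected definable $C^1$ manifolds, on each of which $f$ is $C^1$ of constant rank, such that Thom's condition $(a_f)$ holds. That is, if points $x^\ell$ of a stratum $X$ converge to a point $y$ of a stratum $X'$, and $\ker d(f|_X)(x^\ell)\to T$, then $T\supseteq\ker d(f|_{X'})(y)$.

Apply this to $f=\frac12\|c\|^2$ on $Z$. A stratum that meets $\{f=0\}$ contains a minimizer of $f$. So $f$ has rank zero on it, and vanishes on it by connectedness. These strata partition the feasible set.

Let $X'$ be the stratum of $\bar z$. Pass to a subsequence with all $z^\ell$ in one stratum $X$ and with $T^\ell=\ker d(f|_X)(z^\ell)$ convergent. The vector $\nabla c^T\mu^\ell=\rho^\ell\nabla f(z^\ell)$ is orthogonal to $T^\ell$. So is the regular normal $\zeta^\ell$, because $X\subseteq Z$ is a manifold. Hence the projection of $\nabla O(z^\ell)$ onto $T^\ell$ tends to zero. By $(a_f)$, $\nabla O(\bar z)$ is orthogonal to the tangent space of $X'$ at $\bar z$.

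If $O$ is definable, its critical set on each stratum is a finite union of connected $C^1$ cells, and $O$ is constant on each cell.

(b) We first show that a limiting normal $(\zeta_a,\zeta_\lambda,\zeta_w,\zeta_\beta)$ to $\mathcal C$ at $(a,\lambda,w,\beta)$ has three properties.

- (N1) $\langle\zeta_w,\zeta_\beta\rangle\le0$.
- (N2) If $\zeta_\beta=0$, then $\zeta_a\zeta_\lambda\ge0$.
- (N3) If $a>0$, then $\zeta_a=0$ and $\zeta_w=0$. If $w\ne0$ and $\zeta_\beta=0$, then $\zeta_w=0$.

In each case we examine regular normals and then pass to the limit.

For (N1), fix $(a,\lambda)$. The corresponding slice of $\mathcal C$ is a maximal monotone graph. Put $e=\zeta_w+\zeta_\beta$. By Minty's theorem, for every $t>0$ the slice contains a point whose displacement $(d_w,d_\beta)$ satisfies $d_w+d_\beta=te$. Monotonicity gives $\|d_w-d_\beta\|\le t\|e\|$. The displacement is therefore $\mathcal O(t)$, and
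$$\langle\zeta_w,d_w\rangle+\langle\zeta_\beta,d_\beta\rangle\ge\tfrac t2\|e\|\big(\|e\|-\|\zeta_w-\zeta_\beta\|\big).$$
For a regular normal this forces $\|e\|\le\|\zeta_w-\zeta_\beta\|$, which is (N1).

For (N2), there are three kinds of points.

- If $a>0$, then $\zeta_a=0$.
- If $\lambda>0$, scaling $(\lambda,\beta)$ up and down gives $|\zeta_\lambda|\le\eta\|\zeta_\beta\|$.
- If $a=\lambda=0$, the directions $(1,0,0,0)$ and $(0,1,0,\eta e')$ with $e'\in\partial\|w\|$ give $\zeta_a\le0$ and $\zeta_\lambda\le\eta\|\zeta_\beta\|$.

In a limit with $\zeta_\beta\to0$, each alternative yields $\zeta_a\zeta_\lambda\ge0$.

For (N3), $a$ and $w$ are locally free when $a>0$. When $w\ne0$, varying $w$ along $\beta=\eta\lambda w/\|w\|$ gives $\|\zeta_w\|\le\eta\lambda\|\zeta_\beta\|/\|w\|$.

The same arguments cover the first block of $Z$, in which $(a,\lambda)=(h(\theta_0),\lambda_0)$ is fixed, and the last block, which has no $(w,\beta)$. For an equality constraint, $\zeta_\lambda=0$.

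Now suppose that $\mu^\ell$ is unbounded. Normalizing and passing to a limit gives $\mu\ne0$ with $-\nabla c(\bar z)^T\mu\in\mathcal N_Z(\bar z)$. Let $p_i,\mu_i^h,\mu_i^A$ be the resulting multipliers of $F_i$, $h(\theta_i)-a_i$ and $A$. Let $i$ be the last timestep at which they are not all zero. The rows for $a_i,\lambda_i,w_i,\beta_i$ read
$$\zeta_a=\mu_i^h,\qquad\zeta_\lambda=\nabla h\,p_i,\qquad\zeta_{w_j}=\mu_{ij}^A,\qquad\zeta_{\beta_j}=-C_jp_i.$$
The row for $\theta_i$ reads
$$Q_ip_i+\nabla h^T\mu_i^h+\delta_i^{-1}\sum_jC_j^T\mu_{ij}^A=0.\tag{12}$$

The variables $(a_i,\lambda_i)$ share their block of $Z$ with $(w_{i+1},\beta_{i+1})$, whose normal components vanish by the choice of $i$. So (N2) gives $\langle\mu_i^h,\nabla h\,p_i\rangle\ge0$. Also (N1) gives $\langle\mu_{ij}^A,C_jp_i\rangle\ge0$. Multiplying (12) by $p_i$ and using $Q_i\succ0$ yields $p_i=0$.

By (N3), only active constraints and sticking contacts now contribute to (12). Linear independence gives $\mu_i^h=0$ and $\mu_i^A=0$, which contradicts the choice of $i$. Hence $\mu^\ell$ is bounded, and any of its accumulation points is the required $\bar\mu$. ∎

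**Proof of Corollary 8.** In this model $U=0$ and $h$ is polynomial. The matrix $M$ is positive definite on the body coordinates and zero on the plane coordinates. Apart from the linear gravity term, $W$ is linear in $u$, and its coefficients depend only on the body coordinates. They are built from a $C^3$ clamp and a $C^3$ smoothed arctangent, and their derivatives up to order three are bounded. This gives Definition 1(a) and (b).

The damping has Coulomb form with quadratic $\mathfrak D_0$. Each $C_j$ is polynomial in the body coordinates and in the unit normal $\bar{\mathbf n}=\mathbf n/\|\mathbf n\|$ of a separating plane. It remains to remove the singularity at $\mathbf n=0$.

Let $X$ and $X'$ be the world positions of one fixed vertex on each side of the plane. Feasibility implies $\langle\mathbf n,X-X'\rangle\ge2\epsilon_{\rm pad}$, where $\epsilon_{\rm pad}>0$ is the contact padding. Multiply $\bar{\mathbf n}$ by $S(\langle\mathbf n,X-X'\rangle/\epsilon_{\rm pad})$, where $S$ is a $C^3$ piecewise polynomial that equals $0$ below $\frac12$ and $1$ above $1$. This changes nothing near the feasible set.

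Where the factor is nonzero, $1/\|\mathbf n\|\le2\|X-X'\|/\epsilon_{\rm pad}$. So the modified $C_j$ are $C^3$, with derivatives of polynomial growth. Since $w_j=C_jv$ and $\|\beta_j\|\le\eta_j\lambda_j$, Definition 1(c) and Assumption 3(a) and (c) hold.

All the data are built from semialgebraic functions and the arctangent, so they are definable in $\mathbb R_{\rm an}$. Finally, the orthogonality constraints bound the rotation blocks, and the affine constraints bound the translations. This gives the hypothesis of Lemma 6(a). ∎

## Appendix D. Proofs for Lower Bounds

**Proof of Theorem 9.** Let $\mathcal D=\{(x,y):|y|\le x\le1\}$.

*Step 1: a hidden groove.* Fix an integer $\ell\ge3$. Put $w=1/(64\ell^2)$ and $x_j=\frac12+\frac j{2\ell}$ for $0\le j\le\ell$. Let $\gamma_0=0$, and let $\gamma_1,\dots,\gamma_\ell$ be independent and uniform on $[0,1/(4\ell)]$.

Take a smooth step $S:[0,1]\to[0,1]$ that equals $0$ near $0$, equals $1$ near $1$, and satisfies $0\le S'\le2$. On $[x_{j-1},x_j]$ define
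$$\gamma(x)=\gamma_{j-1}+(\gamma_j-\gamma_{j-1})\,S(2\ell(x-x_{j-1})),$$
and extend $\gamma$ by constants. Then $|\gamma'|\le1$ and $\gamma''=\mathcal O(\ell)$. Set
$$\psi(x,y)=(1+x)(1-2\varphi(t)),\qquad t=\frac{y-\gamma(x)}w,\qquad\varphi(t)=(1-t^2)_+^3.$$
The function $\psi$ is $C^2$, and $|\psi|\le2$ on $\mathcal D$. Its derivatives up to order two are $\mathcal O((1+|x|)\ell^4)$. We call $\{|t|\le1\}$ the groove, and its intersection with $\{x=1\}$ the exit.

We claim that at every $u\in\mathcal D$ outside the exit,
$$\operatorname{dist}(-\nabla\psi(u),\mathcal N_{\mathcal D}(u))>\tfrac13.\tag{13}$$
It suffices to find a tangent direction of length at most $\sqrt2$ along which the derivative of $\psi$ is at most $-\frac12$. The groove meets the slanted edges of $\mathcal D$ only where $x<\frac12$, and there $\gamma=0$.

- If $\varphi\ge\frac34$, then $x<1$. The direction $(1,\gamma')$ is tangent and has derivative $1-2\varphi\le-\frac12$.
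- If $\frac14<\varphi<\frac34$, then $|\varphi'|\ge\frac12$. The direction $(0,-\operatorname{sign}t)$ is tangent and has derivative at most $-1$.
- If $\varphi\le\frac14$, use $(-1,-\operatorname{sign}y)$ on a slanted edge and $-(1,\gamma')$ elsewhere. The derivative is at most $-(1-2\varphi)\le-\frac12$.

*Step 2: the exit is hard to find.* Fix a deterministic algorithm that makes at most $\ell-2$ queries, and count its output as one more query. Consider a simulated run in which the $j$th query $(x,y)$ receives the true germ of $\psi$ if $x\le x_j$, and the germ of $1+x$ otherwise. Since $\gamma$ is constant near each knot, the $j$th simulated query depends only on $\gamma_1,\dots,\gamma_{j-1}$.

If this query has $x>x_j$, then $\gamma(x)$ is a convex combination of at most two of $\gamma_j,\dots,\gamma_\ell$, and one coefficient is at least $\frac12$. Its conditional density is therefore at most $8\ell$. So the query lies in the groove with probability at most $16\ell w$.

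With probability at least $1-16\ell^2w=\frac34$, this happens for no $j$. In that event the real and simulated runs coincide. The output has index $j\le\ell-1$, so $x_j<1$, and the output is not in the exit. Averaging over random seeds shows that every randomized algorithm with at most $\ell-2$ queries finds the exit of some member with probability at most $\frac14$.

*Step 3: the mechanical system.* Let $\chi=2^{-N-4}\psi$ and $\ell=\lfloor2^{N/4}\rfloor$. The derivatives of $\chi$ up to order two are then $\mathcal O(1+|x|)$, uniformly in $N$. Take $M=1$, zero startup data, no damping, and
$$W=-\theta\chi(u),\qquad h=(2-\theta,\ 2+\theta),\qquad O=\tfrac12(\theta_N+2)^2.$$
Let $U\ge0$ be smooth and compactly supported, with $U=2-\theta^2/8$ on $[-3,3]$. The first two properties in the theorem hold.

Let $z$ be $(2^{-N-3},\frac1{100})$-M-stationary. Then $|\theta_i|\le3$, and with $\theta_{-1}=0$,
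$$\tfrac34\theta_i-2\theta_{i-1}+\theta_{i-2}=\chi(u_i)+F_i-\lambda_{i1}+\lambda_{i2}.$$
Let $T$ be the lower triangular matrix of the left side. Its inverse has entries $G_{i-j}$ for $i\ge j$, where
$$G_j=2^{j+1}-(2/3)^{j+1},\qquad\sum_{j=0}^{N-1}G_j<2^{N+1},\qquad G_{N-1}\ge\tfrac23\,2^N.$$

We show by induction that $\lambda_i=0$ and $|\theta_i|\le\frac12$. Suppose this holds before step $i$. Since $|\chi(u_j)+F_j|\le2^{-N-2}$ for all $j$,
$$\theta_i=\hat\theta+\tfrac43(\lambda_{i2}-\lambda_{i1})\quad\text{with }|\hat\theta|\le\tfrac12.$$
If $\lambda_{i1}>0$, then $a_{i1}=0$. This gives $\theta_i>1$, hence $a_{i2}>0$ and $\lambda_{i2}=0$. But then $\theta_i<\hat\theta$, a contradiction. The other wall is symmetric.

All slacks are therefore positive, so $\zeta_a=0$ and the gap multipliers have norm at most $\frac1{100}$. Let $p$ be the multiplier of $F$, and let $e_N$ be the last coordinate vector. The configuration rows give
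$$T^Tp=-(\theta_N+2)e_N+e,\qquad\|e\|\le\tfrac3{100}.$$
Hence
$$p_1\le-\tfrac32G_{N-1}+\tfrac3{100}\,2^{N+1}\le-2^{N-1}.$$

In the row for $u_1$, the gradient $\nabla\psi(u_1)$ has coefficient $-p_12^{-N-4}\ge\frac1{32}$. Therefore
$$\operatorname{dist}(-\nabla\psi(u_1),\mathcal N_{\mathcal D}(u_1))\le\tfrac{32}{100}.$$
By (13), $u_1$ lies in the exit. Step 2 completes the proof. ∎

**Proof of Theorem 10.** Let $\theta\in\mathbb R^5$, and call its last two coordinates $x$ and $y$. Superscripts denote coordinates. Take unit timesteps, $U=0$, $\theta_0=0$, $v_0=(4,0,1,0,0)$, and
$$W=-\langle u,(x,y)\rangle,\qquad\mathfrak D_\pm(\theta,v)=\|(v^1,\ v^2\pm xv^3)\|,\qquad\mathcal D=\{(x,y):|y|^{4/3}\le x\le r_0\}.$$
The constant $r_0\in(0,\frac12)$ is fixed below. Let $O\ge0$ be smooth and equal to $2+v_2^1+y_1$ near the compact feasible set.

*The dynamics.* The first step slides and gives $v_1=(2,0,1,u_1)$, so $(x_1,y_1)=u_1$. Write $x=x_1$. The first three coordinates of $v_2$ minimize
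$$\tfrac12\|v-(2,0,1)\|^2+\mathfrak D_++\mathfrak D_-.$$
By symmetry $v^2=0$, so both terms have the same sliding speed $r=\|(v^1,xv^3)\|$.

Let $x>0$. Then $r>0$, because $v=0$ would require $1\le2x$ in the third force balance. The optimality conditions give
$$v^1=\frac{2r}{r+2},\qquad v^3=\frac r{r+2x^2},\qquad r(r+4)(r+2x^2)^2=x^2(r+2)^2.$$
As $x\to0$ the minimizer tends to $(0,0,1)$, so $r\to0$. The last equation then gives $r\sim x^{2/3}$.

Thus $\xi(x):=v_2^1\sim x^{2/3}$. Since $\xi$ is semialgebraic, its Puiseux expansion gives $x\xi'(x)\sim\frac23x^{2/3}$. Fix $r_0$ so small that
$$4x\xi'(x)>3x^{3/4}\qquad(0<x\le r_0).\tag{14}$$

*The certificates.* Suppose that $\mu_0$ stays away from zero along a sequence with $\epsilon\to0$. The trajectories, forces and multipliers are bounded. So a subsequence converges to a feasible trajectory, with a limit multiplier $\mu_0>0$.

Suppose first that $x_1>0$ in the limit. Both terms slide at both steps, so their graphs are smooth near the limit, and the limit multipliers satisfy the exact Lagrange conditions. Hence $O$ has nonnegative derivative along every smooth feasible curve that starts at the limit.

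The controls $u_1(t)=(t^4x_1,t^3y_1)$ lie in $\mathcal D$ for $0\le t\le1$, and by the implicit function theorem they generate such a curve as $t$ decreases from $1$. Since $|y_1|\le x_1^{3/4}$, inequality (14) gives
$$\frac{dO}{dt}\Big|_{t=1}=4x_1\xi'(x_1)+3y_1>0.$$
Decreasing $t$ therefore lowers $O$ to first order, a contradiction.

Suppose next that $x_1=0$, so that $u_1=0$. Both friction graphs are invariant under translations of $y$ and of its velocity. All their Clarke normals therefore vanish in those two coordinates. In the limit, the rows for $y_2$, for $y_1$, and for the second coordinate of $u_1$ read
$$p_2^y=0,\qquad\mu_0+p_1^y-2p_2^y=0,\qquad-p_1^y+(\zeta_1^u)^y=0.$$
The normal cone of a convex set has a closed graph, and $\mathcal N_{\mathcal D}(0)=\mathbb R_-\times\{0\}$. Hence $(\zeta_1^u)^y=0$, which gives $\mu_0=0$, again a contradiction. ∎
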